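# Robust Pricing and Investment with a Time-Variant Intractable Claim

Claude

*Autonomous unpublished manuscript*

**Abstract.** An insurer with exponential utility trades in a complete Brownian market with zero interest rate and a bounded price of risk, while she observes and pays light-tailed compound Poisson claims. She knows the law of the claims. Of their dependence on the market she knows only that they do not reveal future market noise. We determine her worst-case indifference premium over a long horizon $T$, up to an error $o(T)$, as the infimum of an explicit convex functional over supermartingales. When the price of risk is deterministic, a concave envelope in time gives the premium and a portfolio in closed form, with error $O(\sqrt T)$. When it is constant and risk aversion is below an explicit threshold, the premium rate is an Esscher premium fixed by the Sharpe ratio and the claim law. In that case the premium falls short of that of the static intractable claim model by an amount of exact order $\log T$. For a constant price of risk we also find the exponential decay rate of the minimal worst-case ruin probability.

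**Key words.** intractable claim, dependence uncertainty, causal coupling, indifference pricing, safety loading, relative entropy, ruin probability

**AMS subject classifications.** 91G10, 91G05, 91G80, 60H30

## 1. Introduction.

Hou and Xu [14] called a claim *intractable* when its distribution is known but its dependence on the financial market is not. They solved the resulting worst-case mean-variance problem by a quantile formulation. Li, Xu, and Zhou [17] treated expected utility, and Chen and Xu [8] treated mixtures of the worst and best cases. In these models the claim is one random variable, hidden until maturity. The worst case makes the claim comonotonic with the investment payoff, which is what allows quantiles to be used.

The insurance claims that motivate this theory arrive one after another, and the insurer sees them arrive. Hou and Xu named such claims *time-variant*, although their model uses only the law of the terminal total. They also proposed replacing the customary safety loading by a worst-case indifference price. Doing so for an observed claims process changes both sides of the game. The insurer can react to the claims. The dependence must also respect the order of time, since otherwise today's claims could disclose tomorrow's returns. The problem is then no longer law-invariant, and the quantile formulation does not apply.

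This paper solves the long-horizon problem for exponential utility and light-tailed compound Poisson claims. We admit every joint law under which the market noise remains a Brownian motion for the insurer. Let $\Lambda$ be the cumulant function of the claims per unit time, $\gamma$ the risk aversion, and $\theta$ the price of risk, which may be any bounded predictable process of the market. Our main result (Theorem 5.1) is that the robust premium is

$$
p_T=\inf_y\ \mathbf E^*\!\int_0^T y_t\Big(\Lambda(1/y_t)+\tfrac12|\theta_t|^2\Big)\,dt+o(T).
$$

Here $\mathbf E^*$ is the risk-neutral expectation, and $y$ runs over positive risk-neutral supermartingales bounded by $1/\gamma$. The unknown dependence has disappeared from the right-hand side. We also prove the following.

- For deterministic $\theta$, a concave envelope in time gives the minimizer. The portfolio $(1/\gamma-y_t)\theta_t$ is optimal up to $O(\sqrt T)$ (Theorem 5.2).
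- For constant $\theta\ne0$, let $\alpha>0$ solve $\alpha\Lambda'(\alpha)-\Lambda(\alpha)=|\theta|^2/2$. Every insurer with $\gamma<\alpha$ charges the same long-run rate $\Lambda'(\alpha)$. Her premium is $T\Lambda'(\alpha)$ less a term of exact order $\log T$, whereas the static premium is $T\Lambda'(\alpha)-O(1)$ (Theorem 6.1).
- For random $\theta$, observing the claims can be worth an amount of order $T$ (Proposition 6.3).
- For constant $\theta$, the worst-case Lundberg exponent is explicit. Investment improves it only when the Sharpe ratio exceeds a threshold (Theorem 7.1).

Our scenarios are causal couplings in the sense of Lassalle [16] and Acciaio, Backhoff-Veraguas, and Zalashko [1]. The closest dynamic models that we know use a diffusion surplus with an uncertain correlation; see Deng and Pang [10] and the references therein. That approach has no direct counterpart for jump claims (Remark 2.1). For claims independent of the market, the ruin exponent is due to Gaier, Grandits, and Schachermayer [11] and Hipp and Schmidli [13]. Bühlmann [6] derived Esscher premiums from equilibrium, with a parameter given by aggregate risk aversion. Our parameter is instead set by an entropy level, as in the entropic value-at-risk of Ahmadi-Javid [2].

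Our method treats relative entropy as a budget. The market supplies it at rate $|\theta_t|^2/2$. Nature can spend it to raise the claim rate under the pricing measure, without changing the physical law of the claims. She may save the budget at no cost, but she must pay to spend it before it arrives. Lemma 3.2 shows that every scenario obeys this budget, and Lemma 4.1 constructs a scenario for every bounded spending plan. A static relative of this principle is the conversion of pairs of measures at the relative entropy rate [7]. Decreasing multipliers for borrowing constraints appear in He and Pagès [12]. Concave envelopes and logarithmic corrections of a similar kind occur for the maxima of branching systems [4, 5].

Section 2 states the model. Sections 3 and 4 establish the two halves of the budget principle, and section 5 combines them. Section 6 studies the role of information, section 7 treats ruin, and section 8 concludes. One lemma and two longer proofs are in the appendices.

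**Notation.** We write $D(Q|P)$ for relative entropy and $ZP$ for the measure with density $Z$ with respect to $P$. We repeatedly use the Gibbs inequality

$$
\mathbf E_Q[F]\le D(Q|P)+\log \mathbf E_P[e^F], \tag{1}
$$

which is an equality when $Q$ is proportional to $e^FP$. Throughout, $T\ge2$. Constants $C$ may change from line to line. Through section 5 they depend only on the data $\nu,\gamma,\bar h$ below and on auxiliary parameters fixed in the argument, and never on $T$ or $\theta$.

## 2. Problem formulation.

Let $(W,L)$ be the coordinate process on the space of pairs consisting of a continuous $\mathbb R^m$-valued path and a nondecreasing step path with finitely many jumps. Both paths are defined on $[0,T]$ and start at zero. Let $\mathbb F^W$, $\mathbb F^L$, and $\mathbb G$ be the filtrations generated by $W$, $L$, and $(W,L)$. Once a measure is fixed, we use their usual augmentations.

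### 2.1. Market model.

The law of $W$ is the Wiener measure $P^W$. There are $m$ stocks with invertible volatility and a bond with zero interest rate. The price of risk $\theta$ is $\mathbb F^W$-predictable, and

$$
h_t:=\tfrac12|\theta_t|^2\le\bar h,\qquad H_t:=\int_0^th_s\,ds .
$$

We absorb the volatility into the portfolio $\pi$, so that the trading gain is

$$
X^\pi_t=\int_0^t\pi_s\cdot dS_s,\qquad S_t=W_t+\int_0^t\theta_s\,ds .
$$

The pricing kernel is

$$
\rho_t=\exp\Big(-\int_0^t\theta\cdot dW-H_t\Big)=\exp\Big(H_t-\int_0^t\theta\cdot dS\Big). \tag{2}
$$

We write $\mathbf E^*$ for expectation under $Q^W=\rho_TP^W$.

### 2.2. Investment problem.

The law $P^L$ of the cumulative loss $L$ is compound Poisson, with a finite nonzero Lévy measure $\nu$ on $(0,\infty)$. Put $\Lambda(a)=\int(e^{az}-1)\,\nu(dz)$. We assume the following.

- For some $a_\infty\in(0,\infty]$, $\Lambda$ is finite on $[0,a_\infty)$ and tends to infinity at $a_\infty$.
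- The risk aversion satisfies $0<\gamma<a_\infty$.

Bounded, exponential, and gamma claim sizes all qualify. Define

$$
j(a)=a\Lambda'(a)-\Lambda(a),\qquad f(y)=y\Lambda(1/y)\quad (y>1/a_\infty).
$$

Since $j'(a)=a\Lambda''(a)$, the function $j$ is an increasing bijection from $[0,a_\infty)$ onto $[0,\infty)$. The function $f$ is decreasing and strictly convex, and for $0<a<a_\infty$,

$$
f'(y)=-j(1/y),\qquad f(y)+y\,j(a)\ge\Lambda'(a),\ \text{ with equality at } y=1/a. \tag{3}
$$

We also need

$$
g(h):=\min_{1/a_\infty<y\le1/\gamma}\{f(y)+yh\}=
\begin{cases}(\Lambda(\gamma)+h)/\gamma,&h\le j(\gamma),\\[2pt] \Lambda'(j^{-1}(h)),&h\ge j(\gamma).\end{cases} \tag{4}
$$

The minimum is attained at $1/y=\gamma\vee j^{-1}(h)$. The function $g$ is concave, and strictly concave on $[j(\gamma),\infty)$.

**Definition 2.1.** *A scenario is a law $P$ of $(W,L)$ under which $L$ has law $P^L$ and $W$ is a $\mathbb G$-Brownian motion. The set of scenarios is $\mathcal P$.*

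The independent model $P^0=P^W\otimes P^L$ is one scenario.

*Remark 2.1.* The claims need to be compound Poisson only in their own filtration. A Brownian motion and a compound Poisson process with respect to the same filtration are always independent. Imposing the property in $\mathbb G$ would therefore leave only $P^0$.

**Definition 2.2.** *Let $\Pi$ be the set of bounded $\mathbb G$-predictable portfolios. The robust indifference premium is*

$$
p_T=\mathcal R(L_T)-\mathcal R(0),\qquad 
\mathcal R(\xi)=\inf_{\pi\in\Pi}\sup_{P\in\mathcal P}\frac1\gamma\log\mathbf E_P\big[e^{\gamma(\xi-X^\pi_T)}\big]. \tag{5}
$$

An insurer with utility $-e^{-\gamma x}$ who receives $p_T$ and pays the claims has the same optimal worst-case utility as one who does neither.

## 3. Dual problem and its entropy formulation.

Let $\mathcal D$ be the set of pairs $(P,Q)$ such that $P\in\mathcal P$, $D(Q|P)<\infty$, and $S$ is a $\mathbb G$-Brownian motion under $Q$.

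For such a pair, Girsanov's theorem shows that $W$ is a $\mathbb G$-Brownian motion under $\rho_T^{-1}Q$. Hence $W$ has law $Q^W$ under $Q$. By Bayes' formula, $\mathbf E_Q[F|\mathcal G_t]=\mathbf E^*[F|\mathcal F^W_t]$ for bounded $\mathcal F_T^W$-measurable $F$. In particular, every bounded $(Q^W,\mathbb F^W)$-supermartingale is a $(Q,\mathbb G)$-supermartingale.

The next result is the usual exponential duality (compare [9, 18]). It is proved for our set of scenarios in Appendix B.

**Proposition 3.1.** *We have $\mathcal R(0)=-\mathbf E^*[H_T]/\gamma$ and*

$$
p_T=\sup_{(P,Q)\in\mathcal D}\Big\{\mathbf E_Q[L_T]-\frac1\gamma D(Q|\rho_TP)\Big\}. \tag{6}
$$

The pair $(P^0,\rho_TP^0)$ has positive value, so pairs of negative value can be discarded.

Given a cap $\bar a\in(0,a_\infty)$, choose $b=C\log T$ so large that

$$
\int_{z>b}e^{\bar az}\,\nu(dz)\le T^{-3}. \tag{7}
$$

Write $L=L^{(1)}+L^{(2)}$, where $L^{(1)}$ collects the claims of size at most $b$.

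In the following lemma, $A_t$ measures the entropy spent on claims by time $t$.

**Lemma 3.2.** *Fix $\bar a\in(\gamma,a_\infty)$. Let $(P,Q)\in\mathcal D$, put $K=D(Q|\rho_TP)$, and suppose $\mathbf E_Q[L_T]\ge K/\gamma$. There is a $Q$-integrable, $\mathbb F^L$-adapted, nondecreasing càdlàg process $A$ with $A_0=0$ such that*

$$
\mathbf E_Q\Big[\sup_{t\le T}(A_t-H_t)\Big]\le K+C\sqrt{T\log T}, \tag{8}
$$

*and, for every measurable process $y$ with values in $[1/\bar a,1/\gamma]$,*

$$
\mathbf E_Q[L_T]\le\mathbf E_Q\Big[\int_0^Tf(y_t)\,dt+\int_0^Ty_t\,dA_t\Big]. \tag{9}
$$

*Proof.* By (1) and (2), $\bar a\,\mathbf E_Q[L_T]\le K+\bar hT+T\Lambda(\bar a)$. Since $K\le\gamma\mathbf E_Q[L_T]$ and $\gamma<\bar a$, we get $\mathbf E_Q[L_T]\le CT$.

The law of $L$ under $Q$ is absolutely continuous with respect to $P^L$. By Girsanov's theorem for random measures [15, Theorem III.3.17], the $(Q,\mathbb F^L)$-compensator of $L^{(1)}$ has the form $\int_0^t\ell_s\,ds$, with $\ell\ge0$ predictable in $\mathbb F^L$. Let $a_t$ maximize $a\ell_t-\Lambda(a)$ over $[0,\bar a]$, and let $e_t\in[0,\bar a\ell_t]$ be the maximum. Set

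$$
A_t=\int_0^te_s\,ds+\bar aL^{(2)}_t .
$$

For $y\ge1/\bar a$ we have $\ell_t\le f(y)+ye_t$ and $1\le y\bar a$. This proves (9).

To prove (8), consider

$$
\zeta_t=\exp\Big(\int_0^ta\,dL^{(1)}+\bar aL^{(2)}_t-\int_0^t\Lambda(a_s)\,ds\Big),
$$

which is a functional of $L$ alone. Under $P^L$ it becomes a positive local martingale if $\Lambda(a_s)$ is increased by $\int_{z>b}(e^{\bar az}-e^{a_sz})\,\nu(dz)$. Thus (7) gives $\mathbf E_P[\zeta_t]\le 2$.

Because $\rho$ is a $(P,\mathbb G)$-martingale,

$$
\mathbf E_{\rho_TP}[\zeta_t/\rho_t]=\mathbf E_P[\zeta_t]\le 2 .
$$

Let $\mathbb T=\{0,1,\dots,\lfloor T\rfloor,T\}$. Bounding a maximum by a sum and applying (1), we obtain

$$
\mathbf E_Q\Big[\max_{t\in\mathbb T}\log(\zeta_t/\rho_t)\Big]\le K+\log(2T+4).
$$

Next, with $N_t=\int_0^ta_s(dL^{(1)}_s-\ell_s\,ds)$,

$$
A_t-H_t=\log(\zeta_t/\rho_t)-N_t-\int_0^t\theta\cdot dS .
$$

The $(Q,\mathbb F^L)$-martingale $N$ has quadratic variation at most $\bar a^2bL_T$. By Doob's inequality, the absolute values of the last two terms have expected suprema at most $C\sqrt{T\log T}$. Finally, $A$ is nondecreasing, so the supremum of $A-H$ over $[0,T]$ exceeds its maximum over $\mathbb T$ by at most $\bar h$. ∎

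## 4. Relaxation method.

We now let nature distort the claim intensity freely, ignoring the constraint on the law of $L$. We then show how to restore the constraint.

Let $a$ be $\mathbb G$-predictable with values in $[0,\bar a]$, where $\bar a<a_\infty$. Define

$$
\eta_t=\exp\Big(\int_0^ta\,dL-\int_0^t\Lambda(a_s)\,ds\Big),\qquad 
Q^a=\rho_T\eta_TP^0,\qquad 
\Gamma=\sup_{t\le T}\log\frac{\eta_t}{\rho_t}.
$$

Under $P^0$, the local martingales $\eta$ and $\rho\eta$ are dominated by the integrable variable $e^{\bar aL_T}\sup_t\rho_t$, so they are martingales. Under $Q^a$, the process $S$ is a $\mathbb G$-Brownian motion and the claims have compensator $e^{a_tz}\nu(dz)\,dt$. Therefore

$$
\log\frac{\eta_t}{\rho_t}=V^a_t+M^a_t,\qquad V^a_t:=\int_0^t(j(a_s)-h_s)\,ds, \tag{10}
$$

where $M^a$ is a $Q^a$-martingale with $\mathbf E_{Q^a}[(M^a_T)^2]\le CT$.

**Lemma 4.1.** *There are a scenario $P\in\mathcal P$, equivalent to $P^0$, and a random variable $\chi\ge0$ such that*

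$$
\frac{dQ^a}{d(\rho_TP)}\le e^{\Gamma+\chi},\qquad \mathbf E_{Q^a}[\chi]\le C\log T. \tag{11}
$$

*Proof.* Take $b$ from (7), and distort only the small claims:

$$
\hat\eta_t=\exp\Big(\int_0^ta\,dL^{(1)}-\int_0^t\!\!\int_{z\le b}(e^{a_sz}-1)\,\nu(dz)\,ds\Big).
$$

This is a $P^0$-martingale. For $n\ge1$ let $\tau_n=T\wedge\inf\{t:\hat\eta_t>e^n\rho_t\}$. The process $\rho$ is continuous, and a jump multiplies $\hat\eta$ by at most $e^{\bar ab}$. Hence

$$
\hat\eta_{\tau_n}\le e^{n+\bar ab}\rho_{\tau_n}.
$$

Under $P^0$, the process $\rho$ remains a martingale when the whole path of $L$ is revealed at time zero. Thus $\mathbf E_{P^0}[\rho_{\tau_n}|L]=1$. Put

$$
w_n=\frac{e^{-n-\bar ab}}{2n(n+1)},\qquad Z=\sum_{n\ge1}w_n\hat\eta_{\tau_n},\qquad \bar Z=\mathbf E_{P^0}[Z|L]\le\frac12 ,
$$

and define

$$
P=(1-\bar Z+Z)P^0 .
$$

The density is at least $1/2$ and has conditional mean one given $L$. So $L$ has law $P^L$ under $P$.

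Moreover, $P$ is a mixture of measures under which $W$ is a $\mathbb G$-Brownian motion. Indeed, $(1-\bar Z)P^0$ is a multiple of a product measure with first factor $P^W$. For $\hat\eta_{\tau_n}P^0$ the property follows from Girsanov's theorem, since $[W,\hat\eta]=0$. Therefore $P\in\mathcal P$.

The left-hand side of the first inequality in (11) equals $\eta_T/(1-\bar Z+Z)$. There are two cases.

- On $\{L^{(2)}_T=0\}$, (7) gives $\eta\le\hat\eta\le e\,\eta$. For $n=\lfloor\Gamma\rfloor+2$ we then have $\tau_n=T$ and $Z\ge w_n\eta_T$. We may take $\chi=2+\bar ab+\log(2(\Gamma+3)^2)$.
- On $\{L^{(2)}_T>0\}$ we may take $\chi=\log2+\bar aL_T$.

By (10), $\mathbf E_{Q^a}[\Gamma]\le CT$. Jensen's inequality bounds the contribution of the first case to $\mathbf E_{Q^a}[\chi]$ by $C\log T$. The second case has probability at most $T^{-2}$, and $\mathbf E_{Q^a}[L_T^2]\le CT^2$. By the Cauchy–Schwarz inequality it contributes at most $C$. ∎

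Inserting $(P,Q^a)$ into (6) gives

$$
p_T\ge\mathbf E_{Q^a}\Big[\int_0^T\Lambda'(a_t)\,dt-\frac\Gamma\gamma\Big]-C\log T. \tag{12}
$$

Together with (10) and Doob's inequality, this yields the following.

**Corollary 4.2.** *If $a$ is $\mathbb F^W$-predictable with values in $[0,\bar a]$, then*

$$
p_T\ge\mathcal I(a)-C\sqrt T,\qquad 
\mathcal I(a):=\mathbf E^*\Big[\int_0^T\Lambda'(a_t)\,dt-\frac1\gamma\max_{t\le T}V^a_t\Big].
$$

## 5. Lagrangian multipliers and optimal solution.

The multiplier for the entropy budget is a process. Let $\mathcal Y$ be the set of càdlàg $(Q^W,\mathbb F^W)$-supermartingales with values in $(1/a_\infty,1/\gamma]$, and define

$$
J(y)=\mathbf E^*\!\int_0^T\big(f(y_t)+y_th_t\big)\,dt,\qquad v_T=\inf_{y\in\mathcal Y}J(y).
$$

**Theorem 5.1.** *Under the assumptions of section 2, for every $\varepsilon>0$ there is $T_0=T_0(\varepsilon,\nu,\gamma,\bar h)$ such that*

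$$
|p_T-v_T|\le\varepsilon T
$$

*for all $T\ge T_0$ and all $\mathbb F^W$-predictable $\theta$ with $|\theta|^2/2\le\bar h$.*

*Proof.* *Upper bound.* Fix $\beta\in(0,1)$ and define $\bar a\in(\gamma,a_\infty)$ by $1/\bar a=(1-\beta)/a_\infty+\beta/\gamma$. For $y\in\mathcal Y$, put $\tilde y=(1-\beta)y+\beta/\gamma\ge1/\bar a$. Since $f$ is decreasing,

$$
J(\tilde y)\le J(y)+\beta\bar hT/\gamma .
$$

Let $(P,Q)$ be as in Lemma 3.2. Apply (9), then Lemma A.1 under $(Q,\mathbb G)$, and then (8):

$$
\mathbf E_Q[L_T]\le J(\tilde y)+\mathbf E_Q\int_0^T\tilde y\,d(A-H)\le J(\tilde y)+\frac K\gamma+C\sqrt{T\log T}.
$$

By (6), $p_T\le v_T+\beta\bar hT/\gamma+C\sqrt{T\log T}$. Take $\beta$ small and then $T$ large.

*Lower bound.* Fix $\underline y\in(1/a_\infty,1/\gamma)$ and $\beta\in(0,1)$, and put $T_1=(1-\beta)T$. Let $\mathcal Y_1$ be the convex set of càdlàg supermartingales on $[0,T_1]$ with values in $[\underline y,1/\gamma]$. Let $J_1$ be the functional $J$ with horizon $T_1$. Choose $y\in\mathcal Y_1$ with $J_1(y)\le\inf_{\mathcal Y_1}J_1+1$. Setting $y$ equal to $\underline y$ from $T_1$ onward gives an element of $\mathcal Y$, so

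$$
v_T\le J_1(y)+\beta T\big(f(\underline y)+\underline y\bar h\big). \tag{13}
$$

Define

$$
V_t=\int_0^t\big(j(1/y_s)-h_s\big)\,ds,\qquad V^*=\max_{t\le T_1}V_t,\qquad G=V^*-V_{T_1}\in[0,\bar hT].
$$

The second derivative of $f$ is bounded on $[\underline y,1/\gamma]$. By (3), for $\hat y\in\mathcal Y_1$ and $s=T^{-1/2}$,

$$
-1\le J_1\big(y+s(\hat y-y)\big)-J_1(y)\le-s\,\mathbf E^*\!\int_0^{T_1}(\hat y-y)\,dV+Cs^2T .
$$

Take $\hat y_t=\underline y+(1/\gamma-\underline y)\,Q^W(\sigma>t\,|\,\mathcal F^W_t)$, where $\sigma$ is the first time at which $V=V^*$. The equality case of Lemma A.1 gives

$$
\mathbf E^*\!\int_0^{T_1}y\,dV\ge\frac1\gamma\mathbf E^*[V^*]-\underline y\,\mathbf E^*[G]-C\sqrt T. \tag{14}
$$

Now let nature follow $y$ until $T_1$ and then spend the unused budget $G$ at a constant rate:

$$
a_t=1/y_{t-}\ \text{ on }(0,T_1],\qquad a_t=j^{-1}\big(G/(\beta T)\big)\ \text{ on }(T_1,T].
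$$

This process is bounded by $(1/\underline y)\vee j^{-1}(\bar h/\beta)<a_\infty$, and $\max_{t\le T}V^a_t=V^*$. Use (3) before $T_1$, and use $\Lambda'(a)\ge j(a)/a_\infty$ afterward. With (14) we obtain

$$
\begin{aligned}
\mathcal I(a)&\ge J_1(y)+\mathbf E^*\!\int_0^{T_1}y\,dV+\frac{\mathbf E^*[G]}{a_\infty}-\frac{\mathbf E^*[V^*]}\gamma\\
&\ge J_1(y)-(\underline y-1/a_\infty)\bar hT-C\sqrt T .
\end{aligned}
$$

Combine this with (13) and Corollary 4.2. Take $\underline y$ close to $1/a_\infty$, then $\beta$ small, and then $T$ large. ∎

For deterministic $\theta$ the solution is explicit. Hou and Xu [14] take a concave envelope in the quantile variable. Here the envelope is taken in time.

**Theorem 5.2.** *Suppose in addition that $\theta$ is deterministic. Let $\delta$ be the concave envelope of $t\mapsto\int_t^Th_s\,ds$ on $[0,T]$, and put*

$$
\hat h_t=-\delta'(t),\qquad a_t=\gamma\vee j^{-1}(\hat h_t),\qquad 
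\bar\pi_t=\Big(\frac1\gamma-\frac1{a_t}\Big)\theta_t ,
$$

*where $\delta'$ is the right derivative (the left derivative at $T$). Then*

$$
v_T=\int_0^Tg(\hat h_t)\,dt,\qquad v_T-C\sqrt T\le p_T\le v_T .
$$

*Moreover, the premium $v_T$ and the portfolio $\bar\pi$ compensate the insurer in every scenario:*

$$
\frac1\gamma\log\mathbf E_P\big[e^{\gamma(L_T-v_T-X^{\bar\pi}_T)}\big]\le\mathcal R(0)\qquad\forall\,P\in\mathcal P. \tag{15}
$$

*Proof.* The function $\hat h$ is nondecreasing with values in $[0,\bar h]$, so $y=1/a$ belongs to $\mathcal Y$. The function $\int_0^t(h-\hat h)\,ds$ is nonnegative and vanishes at $0$ and $T$. On each open interval where it is positive, $\hat h$ and $y$ are constant. Integration by parts gives $\int_0^Ty(h-\hat h)\,dt=0$. Hence $J(y)=\int_0^Tg(\hat h_t)\,dt$ by (4).

Next, $j(a)-\hat h=(j(\gamma)-\hat h)^+$, and $y=1/\gamma$ wherever this is positive. Therefore

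$$
\max_{t\le T}V^a_t=V^a_T=\int_0^T(j(\gamma)-\hat h_t)^+dt=\gamma\int_0^Ty\,dV^a .
$$

By (3), $J(y)=\mathcal I(a)$. For any $\tilde y\in\mathcal Y$, (3) and Lemma A.1 give

$$
J(\tilde y)\ge\int_0^T\Lambda'(a_t)\,dt-\mathbf E^*\!\int_0^T\tilde y\,dV^a\ge\mathcal I(a).
$$

Thus $v_T=J(y)=\mathcal I(a)$, and Corollary 4.2 gives the lower bound on $p_T$.

It remains to prove (15), which implies $p_T\le v_T$. Since $a$ is deterministic, $\eta$ depends on $L$ alone. For $s\in[0,T]$ and $P\in\mathcal P$, conditioning on $\mathcal G_s$ shows that

$$
Z^s:=\eta_s\,\rho_T/\rho_s
$$

has $P$-expectation one. Since $\gamma y$ is nonincreasing with values in $(0,1]$, there is a probability measure $\mu$ on $[0,T]$ with $\mu([t,T])=\gamma y_t$ for all but countably many $t$. By Fubini's theorem and (2), almost surely,

$$
\begin{aligned}
\int\log Z^s\,\mu(ds)&=\gamma L_T-\gamma\int_0^Tf(y_t)\,dt+\int_0^T(1-\gamma y_t)\,d\log\rho_t\\
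&=\gamma\big(L_T-v_T-X^{\bar\pi}_T\big)+H_T .
\end{aligned}
$$

By Jensen's inequality the exponential of the left-hand side is at most $\int Z^s\mu(ds)$, which has expectation one. Since $\mathcal R(0)=-H_T/\gamma$, this is (15). ∎

*Remark 5.1.* Let $\theta$ be constant, so that $p_T/T\to g(h)$. If $h\le j(\gamma)$, then $\bar\pi=0$. If $h>j(\gamma)$, then $\bar\pi$ is Merton's portfolio with the risk tolerance reduced by $1/\alpha$, where $\alpha=j^{-1}(h)$. The premium rate $\Lambda'(\alpha)$ then does not involve $\gamma$. For exponential claims with mean $\bar z$ and arrival rate $\lambda$, this rate is

$$
\lambda\bar z\Big(1+\frac{|\theta|}{\sqrt{2\lambda}}\Big)^2 .
$$

The second factor is the safety loading factor implied by the market.

## 6. The role of information.

We first compare $p_T$ with the premium in the static model,

$$
p^{\rm stat}_T=\inf_X\sup_P\frac1\gamma\log\mathbf E_P\big[e^{\gamma(L_T-X)}\big]-\mathcal R(0).
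$$

Here $X$ runs over $\mathcal F^W_T$-measurable payoffs with $\mathbf E^*[X]=0$, and $P$ runs over all couplings of $P^W$ and $P^L$. This is the criterion of [17] for exponential utility, with bankruptcy allowed as in [14]. Applying (1) to the pairs in $\mathcal D$ shows that $p_T\le p_T^{\rm stat}$.

For constant $\theta$, the measure $\mu$ in the last proof is carried by $\{0,T\}$. The variables $Z^0=\rho_T$ and $Z^T=\eta_T$ have mean one under every coupling. Therefore

$$
Tg(h)-C\sqrt T\le p_T\le p^{\rm stat}_T\le Tg(h). \tag{16}
$$

For any deterministic $\theta$, the static premium depends on $\theta$ only through $H_T$, by the rotation invariance of Wiener measure. So it equals $Tg(H_T/T)+O(\sqrt T)$. The two premiums can thus differ at order $T$. For example, let $h_t=h_0\mathbf 1_{\{t>T/2\}}$ with $h_0>j(\gamma)$. The static rate $g(h_0/2)$ then strictly exceeds the dynamic rate $(g(0)+g(h_0))/2$.

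For constant $\theta$ the two rates agree. The next theorem, proved in Appendix B, finds the order of the remaining difference.

**Theorem 6.1.** *Let $\theta$ be constant with $h>j(\gamma)$, and put $\alpha=j^{-1}(h)$. There is $C=C(\nu,\gamma,h)$ such that, for all large $T$,*

$$
C^{-1}\log T\le T\Lambda'(\alpha)-p_T\le C\log T,\qquad 
0\le T\Lambda'(\alpha)-p_T^{\rm stat}\le C .
$$

This premium is not special to exponential utility. Keep $\theta$ constant, and let $U\in C^2(\mathbb R)$ satisfy $U'>0$ and

$$
0<\gamma_1\le-U''/U'\le\gamma_2<\alpha .
$$

Let $X^\circ$ be the optimal terminal wealth without claims, so that $U'(X^\circ)$ is a multiple of $\rho_T$. Let $p^U_T$ be the infimum of those $p$ for which some $\pi\in\Pi$ satisfies

$$
\inf_{P\in\mathcal P}\mathbf E_P\big[U(X^\circ+p+X^\pi_T-L_T)-U(X^\circ)\big]\ge0 .
$$

**Corollary 6.2.** *For every such $U$ and every initial wealth, $T\Lambda'(\alpha)-p^U_T$ is of exact order $\log T$.*

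*Proof.* For all real $x$ and $w$,

$$
U'(x)\frac{1-e^{-\gamma_2w}}{\gamma_2}\le U(x+w)-U(x)\le U'(x)\frac{1-e^{-\gamma_1w}}{\gamma_1}.
$$

Shifting $\pi$ by $\theta/\gamma$ in (5) shows that $p_T=\inf_\pi\sup_P\gamma^{-1}\log\mathbf E_P[\rho_Te^{\gamma(L_T-X^\pi_T)}]$. Hence $p^U_T$ lies between the exponential premiums for $\gamma_1$ and $\gamma_2$. Apply Theorem 6.1. ∎

The portfolio of Theorem 5.2 does not use the observed claims. With a random price of risk they can be indispensable. Define $p_T^{\rm blind}$ by restricting the infimum in $\mathcal R(L_T)$ to $\mathbb F^W$-predictable portfolios, while keeping the scenarios $\mathcal P$.

**Proposition 6.3.** *Let $m=1$, $T=2n$, and $h_0=\kappa^2/2>2j(\gamma)$. Let $\theta_t=\kappa$, except that $\theta_t=0$ for $t>n$ on the event $B_1=\{S_n>S_{n-1}\}$. Then $\liminf_{n\to\infty}(p^{\rm blind}_T-p_T)/T>0$.*

*Proof.* Let $B_2$ be the complement of $B_1$. Put

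$$
a_1=j^{-1}(h_0/2),\qquad a_2=j^{-1}(h_0),\qquad \bar p=n\big(\Lambda'(a_1)+\Lambda'(a_2)\big).
$$

Let $P_i$ be the scenario of Lemma 4.1 for the constant $a_i$. Set $P=(P_1+P_2)/2$ and $Q=\mathbf 1_{B_1}Q^{a_1}+\mathbf 1_{B_2}Q^{a_2}$.

Each $Q^{a_i}$ is a product measure with first factor $Q^W$, and $Q^W(B_i)=1/2$. Hence $\mathbf E_Q[L_T]=\bar p$, and $\mathbf E_Q[X^\pi_T]=0$ for bounded $\mathbb F^W$-predictable $\pi$. Since $V^{a_i}\le0$ on $B_i$, (10) and (11) give $D(Q|\rho_TP)\le C\sqrt T$. By (1), $p_T^{\rm blind}\ge\bar p-C\sqrt T$.

Now put $Y=1/a_i$ on $B_i$ and $y_t=\mathbf E^*[Y|\mathcal F^W_t]$. Then $y\in\mathcal Y$, and (3) gives $\mathbf E^*[Tf(Y)+YH_T]=\bar p$. Since $y_t=\mathbf E^*[Y]$ for $t\le n-1$, Jensen's inequality yields

$$
v_T\le J(y)\le\bar p-(n-1)\big(\mathbf E^*[f(Y)]-f(\mathbf E^*[Y])\big).
$$

The last bracket is a positive constant because $f$ is strictly convex. Apply Theorem 5.1. ∎

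## 7. Ruin probability.

In this section time runs over $[0,\infty)$, $\theta\ne0$ is constant, and $\alpha=j^{-1}(h)$. Premiums arrive at rate $c>\Lambda'(0)$. Define

$$
\Psi(x)=\inf_\pi\sup_{P\in\mathcal P}P\big(x+ct+X^\pi_t-L_t<0\text{ for some }t\big),
$$

where $\pi$ runs over $\mathbb G$-predictable processes with locally square integrable paths. Let $R_0>0$ solve $\Lambda(R_0)=cR_0$. This is the classical exponent without investment.

**Theorem 7.1.** *In this setting, $\Psi(x)\le2e^{-Rx}$ for all $x>0$, and $-x^{-1}\log\Psi(x)\to R$ as $x\to\infty$, where*

$$
R=\begin{cases}R_0,&h\le j(R_0),\\[4pt] \dfrac{h}{\Lambda'(\alpha)-c}>R_0,&h>j(R_0).\end{cases}
$$

*The bound is achieved by $\pi=0$ in the first case and by $\pi=(\Lambda(\alpha)/\alpha-c)\,\theta/h$ in the second.*

*Proof.* Let $a=\alpha\vee R_0$ and $\eta_t=e^{aL_t-t\Lambda(a)}$. In both cases $R=j(a)/(\Lambda'(a)-c)$. If $a>R_0$, strict convexity gives $\Lambda(R_0)>\Lambda(a)+(R_0-a)\Lambda'(a)$, which is the inequality $R>R_0$.

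*Upper bound.* In the first case the surplus is $x-R_0^{-1}\log\eta_t$. In the second case, put $d=\Lambda(\alpha)/\alpha-c>0$. By (2) the surplus is

$$
x-\frac1\alpha\log\eta_t-\frac dh\log\rho_t,\qquad\text{where }\ \frac1\alpha+\frac dh=\frac1R .
$$

In either case ruin requires $\sup_t\eta_t>e^{Rx}$ or $\sup_t\rho_t>e^{Rx}$. Each process is a positive martingale in its own filtration, so each event has probability at most $e^{-Rx}$.

*Lower bound.* Fix $\varepsilon>0$ and put $T=(1+2\varepsilon)x/(\Lambda'(a)-c)$. Take $Q^a$ and $P$ from Lemma 4.1, and continue $P$ after $T$ with independent increments. By the law of large numbers, the event $B=\{L_T>cT+(1+\varepsilon)x\}$ has $Q^a$-probability tending to one as $x\to\infty$.

Let $\pi$ be any portfolio and $\tau$ its ruin time. On $[0,T]$, the process $x+cT+X^\pi_{t\wedge\tau}$ is a nonnegative $Q^a$-local martingale. On $\{\tau>T\}$ its terminal value is at least $L_T$. Hence

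$$
Q^a(\{\tau>T\}\cap B)\le\frac{x+cT}{(1+\varepsilon)x+cT}.
$$

The right-hand side is below one and does not depend on $x$. So for large $x$, $Q^a(\tau\le T)$ is bounded away from zero, uniformly in $\pi$.

By (11), $dQ^a/dP\le\rho_Te^{\Gamma+\chi}$ on $\mathcal G_T$. Since $j(a)\ge h$, (2) and (10) show that $(\log\rho_T+\Gamma+\chi)/T\to j(a)$ in $Q^a$-probability. Thus

$$
P(\tau\le T)\ge C^{-1}e^{-(j(a)+\varepsilon)T}
$$

for large $x$, uniformly in $\pi$. Let $\varepsilon\downarrow0$. ∎

*Remark 7.1.* Let $I$ be the convex conjugate of $\Lambda$. Under independence, the optimal exponent $R_{\rm ind}$ solves $\Lambda(r)=cr+h$ [11, 13], so every nonzero Sharpe ratio improves on $R_0$. The two exponents can be written as

$$
R_{\rm ind}=\min_{l>c}\frac{I(l)+h}{l-c},\qquad R=\min_{l>c}\frac{\max\{I(l),h\}}{l-c}.
$$

Under independence, the entropy costs of heavy claims and of a poor market add up. Under unknown dependence, nature pays only the larger of the two.

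## 8. Concluding remarks.

For a time-variant intractable claim, an entropy budget takes the place of the quantile formulation. In the setting of this paper it determines the long-run premium. For deterministic coefficients it also gives an asymptotically optimal portfolio, and for constant coefficients it gives the ruin exponent.

The guarantee (15) is nonasymptotic, but its sharpness is proved only as the horizon grows. We have not found the constant in the logarithmic correction. For random $\theta$ we have given neither an error rate nor an explicit portfolio. Heavy-tailed claims and the mean-variance criterion also remain open in this dynamic setting.

## Appendix A. One lemma.

**Lemma A.1.** *On a filtered probability space, let $V$ be an adapted càdlàg process of integrable variation on $[0,T]$ with $V_0=0$. Let $y$ be a càdlàg supermartingale with values in $[0,k]$. Then*

$$
\mathbf E\int_0^Ty_t\,dV_t\le k\,\mathbf E\Big[\sup_{t\le T}V_t\Big].
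$$

*If $V$ is absolutely continuous and $\sigma$ is the first time it attains its maximum, then equality holds for $y_t=k\,\mathbf P(\sigma>t|\mathcal F_t)$.*

*Proof.* Let $\bar V$ be the running supremum of $V$, and put $G=\bar V-V\ge0$. Integration by parts gives

$$
\int_0^ty\,dG=y_tG_t-\int_0^tG_-\,dy .
$$

The last integral is a local supermartingale. Localization and dominated convergence give $\mathbf E\int_0^Ty\,dG\ge0$. Hence $\mathbf E\int_0^T y\,dV\le\mathbf E\int_0^T y\,d\bar V\le k\,\mathbf E[\bar V_T]$.

The stated choice of $y$ is a supermartingale. For it, Fubini's theorem gives $\mathbf E\int_0^Ty\,dV=k\,\mathbf E\int_0^T\mathbf 1_{\{t<\sigma\}}\,dV_t=k\,\mathbf E[V_\sigma]$. ∎

## Appendix B. Proofs.

**Proof of Proposition 3.1.** We use the lopsided minimax theorem [3, Chapter 6, section 2] in the following form. Let $F(x,z)$ be a real function on a product of convex sets. Suppose that it is concave in $z$ and that, for each $z$, it is convex in $x$ with compact sublevel sets. Then some $\bar x$ satisfies $\sup_zF(\bar x,z)=\sup_z\inf_xF(x,z)$.

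Let $\xi\in\{0,L_T\}$. We claim that

$$
\gamma\mathcal R(\xi)=\sup_{(P,Q)\in\mathcal D}\big\{\gamma\mathbf E_Q[\xi]-D(Q|P)\big\}. \tag{17}
$$

The inequality $\ge$ follows from (1), since $\mathbf E_Q[X^\pi_T]=0$.

For the converse, let $\Pi_0\subset\Pi$ be the linear span of the portfolios $u(W)v(L)\mathbf 1_{(s,t]}$. Here $u$ is bounded and $\mathcal F^W_s$-measurable, and $v$ is bounded and $\mathcal F^L_s$-measurable. Write $Y^\pi=\gamma(\xi-X^\pi_T)$. By Hölder's inequality, for some $q>1$,

$$
\sup_{P\in\mathcal P}\mathbf E_P\big[e^{qY^\pi}\big]<\infty. \tag{18}
$$

Give the two path spaces Polish topologies that generate their σ-fields. The couplings of $P^W$ and $P^L$ form a weakly compact set. On this set, the law of $(U_1(W),U_2(L))$ depends continuously on the coupling for all Borel maps $U_1,U_2$ into Euclidean spaces. This is because the marginals are fixed, so each $U_i$ can be approximated in probability by continuous maps, uniformly over couplings.

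A coupling belongs to $\mathcal P$ exactly when

$$
\mathbf E_P[\varphi\,u\,v]=\mathbf E_{P^W}[\varphi]\,\mathbf E_P[u\,v]
$$

for all $s$, all $u,v$ as above, and all bounded functions $\varphi$ of the increments of $W$ after $s$. These conditions are linear and closed, so $\mathcal P$ is convex and compact.

For $\pi\in\Pi_0$, the variable $Y^\pi$ is a continuous function of a pair $(U_1(W),U_2(L))$. With (18), this shows that $P\mapsto\mathbf E_P[e^{Y^\pi}]$ is continuous on $\mathcal P$. The minimax theorem gives $\bar P\in\mathcal P$ with

$$
\gamma\mathcal R(\xi)\le\inf_{\pi\in\Pi_0}\log\mathbf E_{\bar P}\big[e^{Y^\pi}\big]
=\inf_{\pi\in\Pi_0}\ \max_{Q:\,D(Q|\bar P)<\infty}\big\{\mathbf E_Q[Y^\pi]-D(Q|\bar P)\big\}.
$$

Identify $Q$ with its density in $L^1(\bar P)$. Up to a constant, $D(Q|\bar P)-\mathbf E_Q[Y^\pi]$ is the entropy of $Q$ relative to the normalization of $e^{Y^\pi}\bar P$. Its sublevel sets are therefore convex and closed. By (1) and (18), $D(Q|\bar P)$ is bounded on each of them, so they are weakly compact.

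A second use of the minimax theorem gives $\bar Q$ with

$$
\gamma\mathcal R(\xi)\le\inf_{\pi\in\Pi_0}\big\{\mathbf E_{\bar Q}[Y^\pi]-D(\bar Q|\bar P)\big\}.
$$

The left-hand side is finite and $\Pi_0$ is a linear space. Hence $\mathbf E_{\bar Q}[X^\pi_T]=0$ for all $\pi\in\Pi_0$. By a monotone class argument, $S$ is a $(\bar Q,\mathbb G)$-martingale. Since $\bar Q\ll\bar P$, Lévy's theorem shows that $S$ is a Brownian motion. This proves (17).

Finally, (2) gives $D(Q|P)=D(Q|\rho_TP)+\mathbf E^*[H_T]$ on $\mathcal D$, and the first term vanishes for $Q=\rho_TP$. Both assertions follow. ∎

**Proof of Theorem 6.1.** Put $\kappa=|\theta|$. Constants may now depend on $h$.

*Step 1: $T\Lambda'(\alpha)-p_T\le C\log T$.* We use (12) with a feedback control for the unused budget $G=\log(\rho/\eta)$. The control pushes $G$ away from negative values and runs it down near maturity.

Let $u_0=h/2$ and $\bar a=j^{-1}(3h/2)$. For a large constant $d$, define

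$$
r(x)=\frac{u_0d}{d+x^+},\qquad q(t,x)=u_0\wedge\frac{x^+}{T+1-t},\qquad u=r-q\in[-u_0,u_0].
$$

Set $a_t=j^{-1}(h-u(t,G_{t-}))\in[0,\bar a]$. The equation

$$
dG=d\log\rho-a\,dL+\Lambda(a)\,dt,\qquad G_0=0,
$$

has Lipschitz coefficients and is solved path by path between claims. So $a$ is well defined and predictable. All expectations in this step are under $Q^a$. By (10), $G$ has drift $u$.

Fix $\beta_0>0$ with $(1+\beta_0)\bar a<a_\infty$. Let $\psi(t,x)$ be $C^1$ and piecewise $C^2$ in $x$. Suppose that $0\le\psi_{xx}(t,x+z)\le w(t,x)e^{\beta_0|z|}$ wherever the derivative exists. By Itô's formula and Taylor's theorem, the drift of $\psi(t,G_t)$ is at most

$$
\psi_t+u\psi_x+C_0w,\qquad C_0=h+\frac12\int(\bar az)^2e^{(1+\beta_0)\bar az}\,\nu(dz). \tag{19}
$$

Choose $d\ge\max\{2/\beta_0,\,2C_0/u_0\}$, and note that $rq\le u_0d/(T+1-t)$. We apply (19) three times. The first two functions are Lipschitz in $x$, so their local martingale parts are martingales.

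(i) Let $\psi=\int_0^xq(t,z)\,dz$. Then $\psi_t=q^2/2$, and we may take $w=1/(T+1-t)$. The drift is at most $-q^2/2+C/(T+1-t)$. Since $\psi(T,x)\ge u_0x^+-u_0^2/2$,

$$
\mathbf E[G_T^+]+\mathbf E\int_0^Tq^2\,dt\le C\log T .
$$

(ii) Let $\psi=-\int_0^xr(z)\,dz\ge-u_0x^+$. We have $\psi_{xx}\le r^2/(u_0d)$ and $|(\log r)'|\le1/d$, so we may take $w=r^2/(u_0d)$. The drift is at most $-r^2/2+C/(T+1-t)$. With (i),

$$
\mathbf E\int_0^Tr^2\,dt\le C\log T .
$$

(iii) Let $\psi=e^{\beta x^-}-\beta x^-\ge e^{\beta x^-}/2$, where $\beta=\min\{\beta_0,u_0/C_0\}$. We may take $w=\beta^2e^{\beta x^-}$. Since $u=u_0$ for $x\le0$, the drift is at most $u_0\beta$ everywhere. Thus $\psi(G_t)+u_0\beta(T-t)$ is a nonnegative supermartingale. As $\Gamma=\sup_tG_t^-$, the maximal inequality gives $Q^a(\Gamma>x)\le CTe^{-\beta x}$. Hence $\mathbf E[\Gamma]\le C\log T$.

The smooth function $\Lambda'\circ j^{-1}$ has derivative $1/\alpha$ at $h$. Also $\mathbf E\int_0^Tu\,dt=\mathbf E[G_T]$ and $u^2\le r^2+q^2$. Therefore

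$$
\mathbf E\int_0^T\Lambda'(a_t)\,dt\ge T\Lambda'(\alpha)-\frac{\mathbf E[G_T]}\alpha-C\,\mathbf E\int_0^Tu^2dt\ge T\Lambda'(\alpha)-C\log T .
$$

Now (12) proves the claim.

*Step 2: $T\Lambda'(\alpha)-p_T\ge C^{-1}\log T$.* Choose $(P,Q)\in\mathcal D$ whose value in (6) is at least $p_T-1$. Put

$$
K=D(Q|\rho_TP),\qquad \Delta=T\Lambda'(\alpha)-\mathbf E_Q[L_T]+K/\gamma .
$$

By Step 1, $\Delta\le C\log T$. It suffices to show that $\Delta\ge C^{-1}\log T$.

Let $B_t=\alpha L_t-t\Lambda(\alpha)$ and $P^\alpha=e^{B_T}P^L$. Let $Q^L$ be the law of $L$ under $Q$. Since $D(Q^L|P^L)\le D(Q|P)=hT+K$,

$$
0\le D(Q^L|P^\alpha)\le hT+K-\mathbf E_Q[B_T]=\alpha\Delta-(\alpha/\gamma-1)K. \tag{20}
$$

As $\alpha>\gamma$, it follows that $K\le C\log T$.

For each $t$ we have $\mathbf E_{\rho_TP}[e^{B_t}/\rho_t]=1$, so (1) gives $\mathbf E_Q[(B_t-\log\rho_t)^+]\le K+\log2$. Under $Q$, the variable $\log\rho_t-ht$ is centered normal with variance $\kappa^2t$. Hence, uniformly in $t\in[\sqrt T,T]$,

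$$
\mathbf E_Q\Big[\frac{(B_t-ht)^+}{\sqrt t}\Big]\le\frac\kappa{\sqrt{2\pi}}+o(1).
$$

Under $P^\alpha$, the process $B_t-ht$ is a centered Lévy process with variance rate $\varsigma^2=\alpha^2\Lambda''(\alpha)$. By the central limit theorem, the corresponding expectation under $P^\alpha$ tends to $\varsigma/\sqrt{2\pi}$. Since $\Lambda''$ is strictly increasing,

$$
\kappa^2=2j(\alpha)=2\int_0^\alpha a\Lambda''(a)\,da<\varsigma^2 .
$$

We sum this discrepancy over many time scales. Let $t_i=2^{-i}T$ and

$$
F=\sum_{i\ge0:\ t_i\ge\sqrt T}\frac{(B_{t_i}-ht_i)^+}{\sqrt{t_i}} .
$$

Then $\mathbf E_{P^\alpha}[F]-\mathbf E_Q[F]\ge c_0\log T$ for some $c_0>0$ and all large $T$.

Adding a claim of size $z$ at time $s$ increases $F$ by an amount between $0$ and $4\alpha z(s\vee\sqrt T)^{-1/2}$. By the Clark–Ocone formula for Poisson measures (see [19]), $F-\mathbf E_{P^\alpha}[F]$ is the compensated Poisson integral of the predictable projection $\phi(s,z)$ of this increment. So $\phi$ obeys the same bounds.

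For $\lambda>0$, the variable

$$
\exp\Big(-\lambda(F-\mathbf E_{P^\alpha}[F])-\int_0^T\!\!\int\big(e^{-\lambda\phi}-1+\lambda\phi\big)e^{\alpha z}\,\nu(dz)\,ds\Big)
$$

is the terminal value of a positive $P^\alpha$-local martingale starting at one. Since $e^{-x}-1+x\le x^2/2$ for $x\ge0$,

$$
\log\mathbf E_{P^\alpha}\big[e^{-\lambda(F-\mathbf E_{P^\alpha}[F])}\big]\le8\lambda^2\varsigma^2\int_0^T\frac{ds}{s\vee\sqrt T}\le C\lambda^2\log T .
$$

By (1), $D(Q^L|P^\alpha)\ge(\lambda c_0-C\lambda^2)\log T$. Choose $\lambda$ small and apply (20).

*Step 3: the static premium.* The inequality $p_T^{\rm stat}\le T\Lambda'(\alpha)$ is part of (16). For the reverse bound, let $s\in[\kappa/2,2\kappa]$, $a(s)=j^{-1}(s^2/2)$, and $l(s)=\Lambda'(a(s))$.

Under the Esscher law $P^{a(s)}$, the variable $L_T$ has mean $Tl(s)$ and variance $T\Lambda''(a(s))$. By the Berry–Esseen theorem there is $C_1$ such that

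$$
P^{a(s)}\big(0<L_T-Tl(s)\le C_1\big)\ge T^{-1/2}
$$

for large $T$, uniformly in $s$. Let $\Phi$ be the standard normal distribution function. Changing back to $P^L$ and using $\Phi(-x)\le e^{-x^2/2}/x$, we find $C_2$ with

$$
P^L\big(L_T>Tl(s)\big)\ge C^{-1}T^{-1/2}e^{-Ts^2/2}\ge\Phi\big(-s\sqrt T-C_2/\sqrt T\big). \tag{21}
$$

Let $P$ be a coupling under which $L_T$ is a nondecreasing function of the standard normal variable $-\theta\cdot W_T/(\kappa\sqrt T)$. Put $Q=\rho_TP$. By (1), $p^{\rm stat}_T\ge\mathbf E_Q[L_T]$.

Under $Q$ that variable equals $\kappa\sqrt T+N$, with $N$ standard normal. Put $s^*=\kappa+N/\sqrt T-C_2/T$. By (21) and the continuity of $l$, we have $L_T\ge Tl(s^*)$ on the event $\{\kappa/2<s^*<2\kappa\}$. The complement of this event has exponentially small probability, and $L_T\ge0$. Since $\mathbf E_Q[N]=0$, a second-order expansion of $l$ at $\kappa$ gives

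$$
\mathbf E_Q[L_T]\ge Tl(\kappa)-C=T\Lambda'(\alpha)-C .
$$

This completes the proof. ∎
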